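# An exclusion principle for Ornstein-Uhlenbeck diffusion of hermitian and non-hermitian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the spectrum of a diffusing complex $N\times N$ matrix, at a fixed time and for an arbitrary initial condition, with the equilibrium point processes. In the non-hermitian case the spectrum can be realized, almost surely, as a subset of the infinite Ginibre process whose intensity is the plateau of the circular law of the noise. In the hermitian case it can be realized as a subset of the sine process whose intensity is $1+\epsilon$ times the peak of the semicircle of the noise, except with probability $52N^3e^{-N\epsilon^{3/2}/2}$. On a bounded interval, at times $\gg N^{-1}\log N$, this peak may be replaced by a fixed local upper bound on the density given by the Burgers equation. In both cases the spectrum is also, with high probability, a subset of the spectrum of a centered Gaussian matrix of an explicit larger size. These results follow from one theorem, which extends Lyons' stochastic domination from determinantal processes to general many-body wave functions.

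## 1. Introduction

In 1962, Dyson [1] let the entries of a hermitian matrix perform an Ornstein-Uhlenbeck motion and found that the eigenvalues move as a Coulomb gas. He expected this gas to settle locally long before it settles globally. For the non-hermitian ensemble of Ginibre [2] the picture is less clear, because the eigenvalues are coupled to the eigenvectors.

Blaizot, Grela, Nowak, Tarnowski and Warchoł [3] placed the two diffusions side by side. They showed that both averaged determinants obey heat equations, discussed local and global equilibria, and asked why two such different systems are so closely linked. Their equations concern averages. Here we establish a link that concerns the whole random set of eigenvalues.

Both diffusions have the form $dX_\tau=-aX_\tau\,d\tau+N^{-1/2}dB_\tau$ with $a\ge0$. At a time $\tau>0$,
$$
X_\tau\overset{d}{=}e^{-a\tau}X_0+\sigma W_N,\qquad \sigma^2=\frac tN,\qquad t=\frac{1-e^{-2a\tau}}{2a}, \tag{1}
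$$
with $t=\tau$ if $a=0$. For the Gaussian Unitary Ensemble (GUE), $W_N$ is hermitian with density $\propto e^{-\mathrm{Tr}W^2/2}$, and we write $H_\tau$ for $X_\tau$. For the Ginibre Ensemble (GE), $W_N$ is complex with density $\propto e^{-\mathrm{Tr}WW^\dagger}$. We denote by $\mathrm{Sine}(\nu)$ and $\mathrm{Gin}(\nu)$ the sine and infinite Ginibre processes of intensity $\nu$. We prove that, on a suitable probability space, the following inclusions hold for every initial matrix.

- $\mathrm{spec}\,X_\tau\subset\mathrm{Gin}(N/\pi t)$ almost surely (Theorem 5).
- $\mathrm{spec}\,H_\tau\subset\mathrm{Sine}\big((1+\epsilon)N/\pi\sqrt t\big)$ with high probability, if $\epsilon\gg(N^{-1}\log N)^{2/3}$ (Theorem 3). Theorem 4 is a local version, with the intensity supplied by the Burgers equation.
- In both ensembles the spectrum lies, with high probability, inside that of $\sigma W_M$, for an explicit $M$ determined by $\|X_0\|$ and $\tau$ (Theorem 7).

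In these statements no eigenvalue is moved. The spectrum is obtained from the equilibrium configuration only by deleting points.

Much is known about local statistics. Convergence to the sine process was proved in [4, 5, 6], among other works. For non-hermitian matrices, the Langevin equations were derived in [7], bulk universality was proved in [8], and space-time fluctuations were found in [9]. For general initial matrices there are bounds on the density of eigenvalues and on their gaps [10, 11, 12], and Śniady [13] compared singular values with those of the pure noise. Inclusion is stronger than any upper bound on correlation functions. For example, the sine process has smaller correlation functions than the Poisson process of equal intensity, but it cannot be a subset of it.

The closest earlier result is the theorem of Lyons [14], extended to the continuum by Goldman [15]: determinantal processes with ordered hermitian kernels are ordered by inclusion. It does not apply here. The spectrum of $H_\tau$ is determinantal with a non-hermitian kernel, and that of $X_\tau$ is not determinantal in general. Our proof uses an averaging argument of Feder and Mihail [16]. Deriving local statistics from a one-sided comparison with band-limited functions is close in spirit to Lubinsky's treatment of orthogonal polynomials [17].

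In Section 2 we prove the general exclusion principle. Sections 3 and 4 apply it to the GUE and to the GE. Section 5 treats the relaxation of both ensembles by one calculation. Section 6 concludes, and two appendices contain technical steps.

## 2. The exclusion principle

Let $E$ be $\mathbb R$ or $\mathbb C$, with Lebesgue measure. For point processes $S,\Xi$ on $E$ define the *defect*
$$
\mathrm{def}(S,\Xi)=\min_{\text{couplings}}\mathbb P(S\not\subset\Xi)=\sup_{\mathcal A}\big[\mathbb P(S\in\mathcal A)-\mathbb P(\Xi\in\mathcal A)\big]. \tag{2}
$$
The supremum runs over increasing events, that is, events preserved by adding points. The equality is Strassen's theorem [18].

We use two consequences of (2). Inclusion of counting measures is a closed relation, so the defect is lower semicontinuous under convergence in law. Also, a bound on the defect obtained after conditioning $S$ on auxiliary variables may be averaged over these variables.

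Let $\mathcal H\subset L^2(E)$ be a closed space of continuous functions with a continuous reproducing kernel. Let $\Pi$ be the orthogonal projection onto $\mathcal H$, and $\Xi_{\mathcal H}$ the determinantal process with this kernel [19].

Let $\Psi\in L^2(E^N)$ have norm one. No symmetry is assumed. Sample $(x_1,\dots,x_N)$ from $|\Psi|^2$ and put $S=\{x_1,\dots,x_N\}$. The *section* $g_i$ is the random function
$$
s\mapsto\Psi(x_1,\dots,x_{i-1},s,x_{i+1},\dots,x_N),
$$
normalized in $L^2(E)$. Given the other coordinates, $x_i$ has density $|g_i|^2$.

**Theorem 1.** *Let $d_i$ be the $L^2$ distance from $g_i$ to $\{f\in\mathcal H: f(x_j)=0\text{ for all }j\ne i\}$. Then*
$$
\mathrm{def}(S,\Xi_{\mathcal H})\le 8N\Big(\mathbb E\sum_{i=1}^N d_i^2\Big)^{1/2}.
$$
*In particular, if $\Psi$ belongs to $\mathcal H$ in each variable and vanishes when two variables coincide, there is a coupling with $S\subset\Xi_{\mathcal H}$ almost surely.*

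When $\Psi$ is a Slater determinant of functions from $\mathcal H$, the last statement is Lyons' theorem for nested subspaces.

*Proof.* Appendix A reduces the theorem to the following finite statement. Let $E$ be a finite set with counting measure, and $\mathcal H\subset\mathbb C^E$. Then $\Xi_{\mathcal H}$ has exactly $\dim\mathcal H$ points, and for any basis $(f_k)$ of $\mathcal H$,
$$
\mathbb P(\Xi_{\mathcal H}=B)\propto\big|\det(f_k(e))_{k,\,e\in B}\big|^2. \tag{3}
$$
Let the unit vector $\Psi$ vanish on tuples with a repeated entry. Suppose that $\Psi=\Phi_i+\mathcal E_i$ for each $i$, where $\Phi_i$ lies in $\mathcal H$ as a function of $x_i$ and vanishes when $x_i=x_j$ for some $j\neq i$. Put $D^2=\sum_i\|\mathcal E_i\|^2$. We must show that every increasing $\mathcal A$ satisfies
$$
\mathbb P(S\in\mathcal A)-\mathbb P(\Xi_{\mathcal H}\in\mathcal A)\le 8ND. \tag{4}
$$

*Step 1: an order of inspection.* We inspect the sites one at a time. Let $R$ be the set of uninspected sites, and $Y$ the set of inspected sites found occupied. Define
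$$
\mathcal H_{R,Y}=\{f|_R: f\in\mathcal H,\ f|_Y=0\},\qquad V(R,Y)=\mathbb P\big(Y\cup\Xi_{\mathcal H_{R,Y}}\in\mathcal A\big).
$$
For $e\in R$ put $q=\mathbb P(e\in\Xi_{\mathcal H_{R,Y}})$, $V_0=V(R\setminus e,Y)$ and $V_1=V(R\setminus e,Y\cup e)$. Applying (3) with a basis in which at most one function is nonzero at $e$, we get
$$
V(R,Y)=(1-q)V_0+qV_1 .
$$

There is always a site with $V_1\ge V_0$. If some site has $q=0$, all functions of $\mathcal H_{R,Y}$ vanish there. If it has $q=1$, its indicator belongs to $\mathcal H_{R,Y}$. In both cases $\mathcal H_{R\setminus e,Y}=\mathcal H_{R\setminus e,Y\cup e}$, so $V_1\ge V_0$ because $\mathcal A$ is increasing.

Otherwise $0<q<1$ at all sites, and we argue as in [16]. The number $q(1-q)(V_1-V_0)$ is the covariance between the event defining $V(R,Y)$ and the occupation of $e$. These covariances sum to zero over $e\in R$, since the number of points is fixed. Hence one of them is nonnegative.

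Fix such a site for each pair $(R,Y)$, and inspect the random tuple $x\sim|\Psi|^2$ according to this rule. When a site is occupied, record also the label of its particle. This produces a decision tree. A node $\xi$ corresponds to a product set $\Omega_\xi\subset E^N$, on which the particles already found are fixed and the remaining ones, with labels in a set $J$, range over $R$.

Let $P_\xi=\mathbb P(x\in\Omega_\xi)$, and discard nodes with $P_\xi=0$. Let $p_\xi$ be the conditional probability that the site inspected at $\xi$ is occupied, and $q_\xi$ the corresponding value of $q$. At the root $V=\mathbb P(\Xi_{\mathcal H}\in\mathcal A)$, while at the leaves $V=1_{\mathcal A}(S)$. The mean increment of $V$ at $\xi$ is $(p_\xi-q_\xi)(V_1-V_0)$. Therefore
$$
\mathbb P(S\in\mathcal A)-\mathbb P(\Xi_{\mathcal H}\in\mathcal A)\le\sum_\xi P_\xi\,(p_\xi-q_\xi)_+ . \tag{5}
$$

*Step 2: one site.* Fix a node $\xi$ with inspected site $e$. Restrict all functions to $\Omega_\xi\cong R^J$ and divide them by $\sqrt{P_\xi}$, so that again $\|\Psi\|=1$. Let $\mathrm{ev}_i$ denote evaluation at $x_i=e$. With these normalized functions,
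$$
p=p_\xi=\sum_{i\in J}\|\mathrm{ev}_i\Psi\|^2,\qquad s=s_\xi:=\sum_{i,j\in J}\|\mathrm{ev}_i\mathcal E_j\|^2,\qquad D_\xi^2:=\sum_j\|\mathcal E_j\|^2 .
$$

Let $k\in\mathcal H_{R,Y}$ represent evaluation at $e$, so that $\|k\|^2=q$. Let $L_i$ be the scalar product with $k$ in the variable $x_i$. Then $\|L_i\|=\sqrt q$ and $L_i\Phi_i=\mathrm{ev}_i\Phi_i$. For $i\ne j$ we have $L_j\mathrm{ev}_i\Phi_j=\mathrm{ev}_i\mathrm{ev}_j\Phi_j=0$, and so
$$
\|L_j\mathrm{ev}_i\Psi\|\le\sqrt q\,\|\mathrm{ev}_i\mathcal E_j\| .
$$
Thus the terms of $v=\sum_{i\in J}L_i^\dagger\mathrm{ev}_i\Psi$ are almost orthogonal:
$$
\|v\|^2=qp+\sum_{i\ne j}\langle L_j\mathrm{ev}_i\Psi,\,L_i\mathrm{ev}_j\Psi\rangle\le q(p+s).
$$
On the other hand, $L_i\Psi=\mathrm{ev}_i\Psi-\mathrm{ev}_i\mathcal E_i+L_i\mathcal E_i$, which gives
$$
\|v\|\ge|\langle v,\Psi\rangle|=\Big|\sum_{i\in J}\langle \mathrm{ev}_i\Psi,L_i\Psi\rangle\Big|\ge p-\sqrt{ps}-\sqrt{pq}\,D_\xi .
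$$
If $q<p$, the two bounds yield $p\le\frac12(p+q)+2\sqrt{ps}+pD_\xi$. In all cases, therefore,
$$
(p_\xi-q_\xi)_+\le4\sqrt{p_\xi s_\xi}+2p_\xi D_\xi. \tag{6}
$$

*Step 3: summation.* For fixed $i$, the sets $\Omega_\xi\cap\{x_i=e(\xi)\}$ belonging to different nodes are disjoint. Hence $\sum P_\xi p_\xi=N$ and $\sum P_\xi s_\xi\le ND^2$. By Cauchy-Schwarz,
$$
\sum_\xi P_\xi\sqrt{p_\xi s_\xi}\le ND .
$$

Let $D^*$ be the maximum of $D_\xi$ over the visited nodes. The nodes at which $D_\xi$ first exceeds $\lambda$ have disjoint sets $\Omega_\xi$. Thus $\mathbb P(D^*>\lambda)\le D^2/\lambda^2$, and $\mathbb ED^*\le2D$. Exactly $N$ inspections find a particle, so
$$
\sum_\xi P_\xi p_\xi D_\xi\le N\,\mathbb ED^*\le2ND .
$$
Together with (5) and (6), this proves (4). ∎

In applications it is easier to approximate a section without preserving its zeros. The next lemma restores them by interpolation.

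**Lemma 2.** *Let $\Psi$ be continuous and vanish when two variables coincide. Let $\Lambda\ge1$ and $\delta>0$. Suppose that with probability at least $1-\gamma$ all sections satisfy*
$$
\|g_i\|_1\le\Lambda,\qquad\|g_i-\Pi g_i\|_2\le\delta,\qquad\|g_i-\Pi g_i\|_\infty\le\delta. \tag{7}
$$
*Then $\mathrm{def}(S,\Xi_{\mathcal H})\le8N^{3/2}\gamma^{1/2}+26N^{5/2}\Lambda^{1/2}\delta^{1/3}$.*

*Proof.* We may assume $2N\delta^{1/3}\le1$. Put $\theta=\delta^{2/3}$. Since $x_j$ has conditional density $|g_j|^2$,
$$
\mathbb P\big(|g_j(x_j)|<\theta,\ \|g_j\|_1\le\Lambda\big)\le\theta\Lambda .
$$
So, outside an event of probability $\gamma+N\Lambda\theta$, we have (7) and $|g_j(x_j)|\ge\theta$ for all $j$.

On this good event put $f_j=\Pi g_j$. Since $g_j(x_l)=0$ for $l\ne j$, the matrix $(f_j(x_l))$ differs from $\mathrm{diag}(g_j(x_j))$ by at most $\delta$ in each entry. As $N\delta\le\theta/2$, it has an inverse of $\ell^1$ operator norm at most $2/\theta$.

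For each $i$ we can therefore find coefficients with $\sum_j|c_j|\le2N\delta/\theta$ such that $f_i-\sum_jc_jf_j$ vanishes at every $x_l$, $l\ne i$. Hence $d_i\le\delta+2N\delta^{1/3}\le3N\delta^{1/3}$. Since always $d_i\le1$, we get $\mathbb Ed_i^2\le\gamma+10N^2\Lambda\delta^{2/3}$, and Theorem 1 applies. ∎

## 3. Exclusion in the Gaussian Unitary Ensemble

In the proofs below we divide (1) by $\sigma$ and study $A+W_N$, where $A=e^{-a\tau}X_0/\sigma$.

In the hermitian case write $A+W_N=U\,\mathrm{diag}(x)\,U^\dagger$. By Weyl's integration formula, the density of $(x,U)$ is proportional to
$$
\Delta(x)^2\exp\big[-\tfrac12\mathrm{Tr}(\mathrm{diag}(x)-U^\dagger AU)^2\big],
$$
where $\Delta$ is the Vandermonde determinant. Conditionally on the eigenvectors, the eigenvalues therefore have density $|\Psi|^2$, with
$$
\Psi(x)\propto\Delta(x)\prod_{i=1}^Ne^{-(x_i-h_i)^2/4},\qquad h_i=(U^\dagger AU)_{ii}. \tag{8}
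$$
This is a Coulomb gas in which every charge has its own harmonic well.

Let $\phi_n\propto\mathrm{He}_n(x)e^{-x^2/4}$ be the normalized oscillator functions. Their lowering operator is $b=x/2+\partial_x$, and $|\phi_n|\le1$ [20]. Put $\mathcal H_N=\mathrm{span}(\phi_0,\dots,\phi_{N-1})$.

Every section of (8) is a translate of a unit vector $g\in\mathcal H_N$. Since $x=b+b^\dagger$, we have $\|xg\|_2\le2\sqrt N$. Cauchy-Schwarz then gives
$$
\|g\|_\infty^2\le N,\qquad\|g\|_1^2\le\pi\int(1+x^2)|g|^2\le16N. \tag{9}
$$

The process $\mathrm{Sine}(\kappa/\pi)$ is $\Xi_{\mathcal H}$ for the space of functions whose unitary Fourier transform is supported in $[-\kappa,\kappa]$. For this space, by Plancherel and Cauchy-Schwarz, the last two conditions in (7) follow from
$$
\int e^{2\eta(|k|-\kappa)}|\hat g(k)|^2dk\le\delta^2\quad\text{for some }\eta\ge1. \tag{10}
$$

### 3.1 Macroscopic inclusion

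**Theorem 3.** *For every $N$, every hermitian $H_0$, and all $\tau,\epsilon>0$,*
$$
\mathrm{def}\Big(\mathrm{spec}\,H_\tau,\ \mathrm{Sine}\Big(\frac{(1+\epsilon)N}{\pi\sqrt t}\Big)\Big)\le52N^3e^{-N\epsilon^{3/2}/2}.
$$

*Proof.* We may assume $\epsilon\ge N^{-2/3}$. Put $\theta=\sqrt\epsilon$, $u=e^{-2\theta}$, $\eta=2\theta\sqrt N$ and $\kappa=(1+\epsilon)\sqrt N$. Translation does not change $|\hat g|$, so every section obeys
$$
|\hat g|^2\le\sum_{n<N}|\hat\phi_n|^2\le u^{1-N}\sum_{n\ge0}u^n|\hat\phi_n|^2 .
$$
By Mehler's formula, the last sum is $(1-u)^{-1}$ times the centered Gaussian density of variance $\frac14\coth\theta$. Using $\coth\theta\le1/\theta+\theta/3$, we obtain
$$
\int e^{2\eta(|k|-\kappa)}|\hat g|^2\le\frac1\theta\exp\Big(2N\theta+\frac{\eta^2}2\coth\theta-2\eta\kappa\Big)\le N^{1/3}e^{-\frac{10}3N\epsilon^{3/2}} .
$$
Apply Lemma 2 with this value of $\delta^2$, $\gamma=0$ and $\Lambda=4\sqrt N$. Then average over $U$ and multiply by $\sigma$. ∎

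The leading constant in the intensity is optimal, because $N/\pi\sqrt t$ is the peak of the semicircle for $H_0=0$. Almost sure inclusion at $\epsilon=0$ is false already for $N=1$, since $1/\sqrt{2\pi}>1/\pi$.

### 3.2 Microscopic equilibrium

Dyson's local equilibrium should have the local density as its intensity. Let $G(z,\tau)$ solve the Burgers equation of [3],
$$
\partial_\tau G+G\partial_zG-a\,\partial_z(zG)=0,\qquad G(z,0)=\tfrac1N\mathrm{Tr}(z-H_0)^{-1}.
$$
Equivalently, for $\mathrm{Im}\,z>0$, it is the unique solution with $\mathrm{Im}\,G<0$ of Pastur's equation $G=\frac1N\mathrm{Tr}(z-tG-e^{-a\tau}H_0)^{-1}$ [21].

**Theorem 4.** *There are absolute constants $C,c>0$ with the following property. Let $H_0$ be hermitian, $I$ a bounded interval, $\tau,\varrho>0$ and $0<\epsilon\le1$. Suppose that*
$$
\tfrac1\pi\big|\mathrm{Im}\,G(x+i\pi\epsilon\varrho t,\tau)\big|\le\varrho\quad\text{for all real }x\text{ with }\mathrm{dist}(x,I)\le2\pi\varrho t. \tag{11}
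$$
*Then*
$$
\mathrm{def}\Big(I\cap\mathrm{spec}\,H_\tau,\ \mathrm{Sine}\big((1+12\epsilon)N\varrho\big)\Big)\le CN^3\Big(1+\frac{|I|}\sigma\Big)e^{-c\epsilon^3\varrho^2Nt}.
$$

For fixed $\epsilon,\varrho$ and bounded $|I|$, the defect tends to zero as soon as $t\gg N^{-1}\log N$.

Suppose in addition that $I$ contains on average at least $(1-\epsilon)N\varrho|I|$ eigenvalues. Comparing mean counts, we see that the two coupled configurations differ in $I$ by at most $13\epsilon N\varrho|I|+2N\,\mathrm{def}$ points on average. Throughout $I$ the spectrum is then the sine process with a fraction $O(\epsilon)$ of its points removed.

*Proof.* We rescale by $\sigma$ and keep the name $I$ for the rescaled interval. Put
$$
\kappa_0=\pi\varrho\sqrt{Nt},\qquad\eta=\epsilon\kappa_0,\qquad\kappa=\kappa_0+12\eta .
$$
For a suitable $C$ the claim is trivial unless $\epsilon\eta^2\ge16$, which we assume. Then $\eta\ge4$ and $\eta\le\kappa_0\le\eta^3$. Let $I'$ and $I''$ be the closed neighbourhoods of $I$ of radii $\kappa_0$ and $2\kappa_0$.

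Put $m(z)=\mathrm{Tr}(A+W_N-z)^{-1}$. Appendix B shows that
$$
\mathrm{Im}\,m(x+i\eta)\le\kappa_0+\eta\quad\text{for all }x\in I'', \tag{12}
$$
except with probability $\gamma_0\le C(1+|I|)e^{-c\eta^2}$.

*Step 1: growth of a section.* Assume (12) and let $u\in I'$. The logarithm of $\mathrm{Im}\,m(x+i\eta)$ is $\eta^{-1}$-Lipschitz in $x$, and $(\kappa_0+\eta)e^{-\kappa_0/\eta}\le\eta$. Hence, for all real $x$,
$$
\mathrm{Im}\,m(x+i\eta)\le\kappa_0+2\eta\cosh\frac{x-u}\eta .
$$

A section $g=g_i$ of (8) is proportional to $e^{-(z-h_i)^2/4}\prod_{j\ne i}(z-x_j)$. It therefore satisfies $\partial_y\log|g(x+iy)|\le\mathrm{Im}\,m(x+iy)+y/2$ for $y>0$. Consider
$$
v(x,y)=\log|g(x+iy)|-(\kappa_0+\eta)y-4\eta^2\cosh\frac{x-u}\eta\,\sin\frac y\eta .
$$
This function is harmonic in the strip $0<y<\eta$ and tends to $-\infty$ as $|x|\to\infty$. On $y=\eta$ we have $\partial_yv<0$, because $4\cos1>2$. So $v$ attains its maximum on the real axis. By (9) and reflection symmetry,
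$$
|g(x\pm i\eta)|\le\sqrt N\exp\Big(\kappa_0\eta+\eta^2+4\eta^2\sin1\,\cosh\frac{x-u}\eta\Big).
$$

Introduce the window
$$
\chi(z)=\exp\big[-8\eta^2(\cosh(z/\eta)-1)\big],\qquad\chi_u=\chi(\cdot-u).
$$
On the real line $\chi(x)\le e^{-4x^2}$, and $\chi(x)^2\ge e^{-9x^2}$ for $|x|\le1$. Thus $\|\chi\|_1\le1$ and $\|\chi\|_2^2\ge\frac12$. Since $8\cos1-4\sin1>0.9$ and $\eta^2\cosh(x/\eta)\ge x^2/2$,
$$
|(g\chi_u)(x\pm i\eta)|^2\le Ne^{2\kappa_0\eta+18\eta^2-0.9(x-u)^2}.
$$
Shifting the contour in the Fourier integral and using Plancherel's theorem, we find
$$
\int e^{2\eta(|k|-\kappa)}|\widehat{g\chi_u}(k)|^2dk\le4Ne^{-6\eta^2}. \tag{13}
$$

*Step 2: selecting the particles near $I$.* Put $u_i=x_i+\zeta_i$, where the $\zeta_i$ are independent of each other and of the matrix, with density $\chi^2/\|\chi\|_2^2$. Let $J=\{i:u_i\in I'\}$. Except with probability $Ne^{-8\eta^2}$, every eigenvalue in $I$ has its label in $J$.

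Condition on $U$, on all $u_i$, and on the $x_j$ with $j\notin J$. The remaining eigenvalues have density $|\Psi'|^2$, where $\Psi'\propto\Psi\prod_{i\in J}\chi_{u_i}(x_i)$. This function vanishes when two variables coincide, and its sections are $g_i\chi_{u_i}/\|g_i\chi_{u_i}\|_2$.

Given only $U$ and $(x_j)_{j\ne i}$, the variable $u_i$ has density $\|g_i\chi_u\|_2^2/\|\chi\|_2^2$. Consequently
$$
\mathbb P\big(u_i\in I',\ \|g_i\chi_{u_i}\|_2^2<e^{-\eta^2}\big)\le2|I'|e^{-\eta^2}.
$$
By (9), (10) and (13), outside an event of total probability $\gamma=\gamma_0+2N|I'|e^{-\eta^2}$ all sections of $\Psi'$ satisfy (7) with
$$
\Lambda=\sqrt N e^{\eta^2/2},\qquad\delta^2=4Ne^{-5\eta^2}.
$$
Apply Lemma 2 conditionally and average, using Jensen's inequality for the square root. The defect is at most
$$
Ne^{-8\eta^2}+8N^{3/2}\gamma^{1/2}+52N^3e^{-\eta^2/2}.
$$
Since $|I'|\le|I|+2\eta^3$ and $\eta^2\ge\epsilon^3\varrho^2Nt$, the theorem follows. ∎

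## 4. Exclusion in the Ginibre Ensemble

The process $\mathrm{Gin}(1/\pi)$ is $\Xi_{\mathcal F}$ for the lowest Landau level
$$
\mathcal F=\{F(z)e^{-|z|^2/2}\in L^2(\mathbb C): F\text{ entire}\}.
$$
In this case no approximation is needed.

### 4.1 Macroscopic inclusion

**Theorem 5.** *For every $N$, every complex matrix $X_0$ and every $\tau>0$, there is a coupling in which, almost surely,*
$$
\mathrm{spec}\,X_\tau\subset\mathrm{Gin}\Big(\frac N{\pi t}\Big).
$$
*The same holds for a random $X_0$ independent of the noise.*

*Proof.* Use the Schur decomposition $A+W_N=U(Z+T)U^\dagger$, with $Z=\mathrm{diag}(z)$ and $T$ strictly upper triangular. Up to a constant, Lebesgue measure on matrices is the image of $|\Delta(z)|^2dz\,dT\,dU$ [2, 19]. The Gaussian weight is $\exp(-\|Z+T-U^\dagger AU\|_{\rm HS}^2)$. Conditionally on $(U,T)$, the eigenvalues thus have density $|\Psi|^2$, with
$$
\Psi(z)\propto\Delta(z)\prod_{i=1}^Ne^{\bar h_iz_i-|z_i|^2/2},\qquad h_i=(U^\dagger AU)_{ii}. \tag{14}
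$$
This function lies in $\mathcal F$ in each variable and vanishes when two variables coincide. By Theorem 1 its defect relative to $\mathrm{Gin}(1/\pi)$ is zero. Average over $(U,T)$ and $X_0$, and multiply by $\sigma$. ∎

Neither the norm of $X_0$ nor its departure from normality enters. Every increasing statistic of the spectrum is stochastically bounded by its Ginibre counterpart. For example, the eigenvalue counts in any family of sets are jointly dominated by the Ginibre counts, and any set is free of eigenvalues with at least the Ginibre hole probability.

The intensity is optimal for every $N$, because for $X_0=0$ the mean density at the origin equals $N/\pi t$.

### 4.2 Microscopic limit

Sine processes are ordered by their intensity, since the band-limited spaces are nested. The spaces that define Ginibre processes of different intensities are not nested, but the processes are still ordered.

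**Corollary 6.** *If $0<\nu_1<\nu_2$, there is a coupling with $\mathrm{Gin}(\nu_1)\subset\mathrm{Gin}(\nu_2)$ almost surely.*

*Proof.* Put $\sigma_j^2=1/\pi\nu_j$. Then $\sigma_1W_N\overset d=(\sigma_1^2-\sigma_2^2)^{1/2}W_N'+\sigma_2W_N$, with $W_N'$ an independent copy. Theorem 5 gives $\mathrm{def}(\mathrm{spec}\,\sigma_1W_N,\mathrm{Gin}(\nu_2))=0$. As $N\to\infty$ the first process converges to $\mathrm{Gin}(\nu_1)$, and the defect is lower semicontinuous. ∎

Theorem 1 also applies to the quantum Hall droplets mentioned in [3]. Consider a normalizable state $\Delta(z)^\ell F(z)e^{-\sum|z_i|^2/2}$, with $\ell\ge1$ an integer and $F$ entire. Its particles can be realized as a subset of $\mathrm{Gin}(1/\pi)$. For $\ell=1$ this is an exact, microscopic form of the incompressibility studied in [22]; see also [23] for density bounds on Coulomb gases. For $\ell>1$ it does not capture the smaller Laughlin density $1/\pi\ell$.

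## 5. A link between the two ensembles

The wave functions (8) and (14) have the same structure. On $\mathcal F$, let $b^\dagger$ and $b$ act on the entire factor as $z$ and $\partial_z$. The oscillator levels are now $\phi_n=z^ne^{-|z|^2/2}/\sqrt{\pi n!}$, and again $|\phi_n|\le1$. In both ensembles $\Xi_{\mathcal H_M}$ is the spectrum of $W_M$. In both ensembles every section has the form
$$
g=e^{\alpha b^\dagger-\bar\alpha b}g_0,\qquad g_0\in\mathcal H_N, \tag{15}
$$
where $\alpha=h_i/2$ for the GUE and $\alpha=\bar h_i$ for the GE.

Thus each eigenvalue occupies the first $N$ levels of an oscillator, and the eigenvectors only displace this oscillator in phase space. A displaced disc fits inside a larger centered disc, which leads to a common relaxation theorem. Define
$$
r=\frac{e^{-a\tau}\|H_0\|}{2\sqrt t}\ \ \text{(GUE)},\qquad r=\frac{e^{-a\tau}\|X_0\|}{\sqrt t}\ \ \text{(GE)},
$$
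where $\|\cdot\|$ is the operator norm.

**Theorem 7.** *In either ensemble, let $0<\epsilon\le1$ and let $M\ge N(1+r+\epsilon)^2$ be an integer. Then*
$$
\mathrm{def}(\mathrm{spec}\,X_\tau,\ \mathrm{spec}\,\sigma W_M)\le52M^3\exp\Big(-\frac{N\epsilon^{3/2}}{2\sqrt{r+\epsilon}}\Big).
$$

*Proof.* Put $\theta=\sqrt{\epsilon/(r+\epsilon)}$ and $Q=N\epsilon\theta$. We may assume $Q\ge1$, so that $1/N\le\theta\le1$. In (15) we have $|\alpha|\le r\sqrt N$.

The bound $\|g\|_1\le4\sqrt N$ of (9) also holds for the GE. Indeed, $|g|$ is a translate of $|g_0|$, and $\int|z|^4|g_0|^2\le N(N+1)$. Cauchy-Schwarz with the weight $N^2+|z|^4$ gives $\|g\|_1^2\le3\pi^2N/2$.

We now use the weight method of Combes and Thomas [24]. Let $\omega$ be diagonal in the basis $\phi_n$, with entries
$$
\omega_n=2\theta\sqrt N\,\big(\sqrt{n+1}-\sqrt N\big)_+ .
$$
The hermitian part of $e^\omega(\alpha b^\dagger-\bar\alpha b)e^{-\omega}$ is tridiagonal with zero diagonal. Its entries have modulus
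$$
|\alpha|\sqrt{n+1}\,\sinh(\omega_{n+1}-\omega_n)\le|\alpha|\sqrt N\sinh\theta .
$$
Here we used that $\omega_{n+1}-\omega_n$ vanishes for $n+1<N$ and is at most $\theta\sqrt{N/(n+1)}$ otherwise. The hermitian part therefore has norm at most $2rN\sinh\theta$.

The coefficients of $e^{s(\alpha b^\dagger-\bar\alpha b)}g_0$ decay faster than any exponential, so we may differentiate its weighted norm in $s\in[0,1]$. Since $e^\omega g_0=g_0$, Gronwall's inequality gives
$$
\|e^\omega g\|_2\le e^{2rN\sinh\theta}.
$$

Put $\beta=4\theta\sqrt N\ge4/\sqrt N$. Comparison with an integral gives
$$
\sum_{n\ge M}e^{-2\omega_n}\le\Big(\frac{2\sqrt M}\beta+\frac2{\beta^2}\Big)e^{-\beta(\sqrt M-\sqrt N)}\le Me^{-4\theta N(r+\epsilon)} .
$$
Let $\Pi$ project onto $\mathcal H_M$. Both norms of $g-\Pi g$ in (7) are at most
$$
\sum_{n\ge M}|\langle\phi_n,g\rangle|\le\sqrt M\,e^{-2N[\theta(r+\epsilon)-r\sinh\theta]}\le\sqrt M\,e^{-8Q/5},
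$$
because $\sinh\theta\le\theta+\theta^3/5$ and $r\theta^2\le\epsilon$. Apply Lemma 2 with $\gamma=0$ and $\Lambda=4\sqrt N$, and average over the conditioning. ∎

For $r\le1$ and large $N$, take $\epsilon=\max(r,CN^{-1}\log N)$ with $C$ a large constant. With probability tending to one, the spectrum is then an equilibrium spectrum from which $O(rN+\log N)$ points have been deleted. For $a>0$, the parameter $r$ decays like $e^{-a\tau}$.

The factor $(1+r)^2$ is asymptotically optimal. A scalar initial matrix shifts the spectrum out to $1+r$ times the radius of the spectrum of $\sigma W_N$.

Table 1 collects the results.

| | GUE | GE |
|---|---|---|
| Hidden variables | eigenvectors | Schur vectors |
| Conditional wave function | $\Delta(x)\prod e^{-(x_i-h_i)^2/4}$ | $\Delta(z)\prod e^{\bar h_iz_i-z_i\bar z_i/2}$ |
| Displacement $\alpha$ | $h_i/2$ | $\bar h_i$ |
| Reference space | band-limited functions | lowest Landau level |
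| Containing process | $\mathrm{Sine}((1+\epsilon)N/\pi\sqrt t)$ | $\mathrm{Gin}(N/\pi t)$ |
| Probability of failure | at most $52N^3e^{-N\epsilon^{3/2}/2}$ | zero |
| Size of containing ensemble | $N(1+r+\epsilon)^2$ | $N(1+r+\epsilon)^2$ |

*Table 1. The exclusion principle in the two ensembles.*

## 6. Conclusions

The hermitian and non-hermitian diffusions obey one constraint. Once the eigenvectors, or the Schur vectors, are frozen, the eigenvalues are mutually excluding particles in displaced oscillators. By Theorem 1, such particles fit inside the determinantal process of any space that contains, or nearly contains, their one-particle states. This gives the inclusions in the sine and Ginibre processes, the hermitian local equilibrium at short times, and a common description of relaxation.

Several questions remain open. Our couplings concern one time and are not explicit. We do not know whether the hermitian inclusion becomes almost sure at some larger intensity. We have not proved a non-hermitian analogue of Theorem 4, in which the local density would replace $N/\pi t$. Finally, the proofs use that the Jacobian is the squared modulus of a polynomial, so real and quaternion noise are not covered.

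## Appendix A

We deduce Theorem 1 from (4). Assume first that $\mathcal H$ has a finite orthonormal basis $(f_k)$. Choose a Borel version of $\Psi$ that vanishes on tuples with a repeated entry.

For $y=(x_j)_{j\ne i}$ let $\mathcal H_y=\{f\in\mathcal H:f|_y=0\}$. Define $\Phi_i(\cdot,y)$ as the orthogonal projection of $\Psi(\cdot,y)$ onto $\mathcal H_y$. Set it to zero if $y$ has a repeated entry or if $\Psi(\cdot,y)\notin L^2$. Then $\|\Psi-\Phi_i\|^2=\mathbb Ed_i^2$.

Draw $e_1,e_2,\dots$ independently from a strictly positive probability density $\lambda$ on $E$, and put $E_n=\{e_1,\dots,e_n\}$. Restrict each function of $l$ variables to $E_n^l$ and divide it by $\prod_j\sqrt{n\lambda(x_j)}$. After normalization, the restricted $\mathcal H$, $\Psi$ and $\Phi_i$ satisfy the hypotheses of (4).

By the strong law for U-statistics [25], every $F\in L^1(E^l)$ satisfies, almost surely,
$$
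n^{-l}\sum_{x\in E_n^l\ \text{distinct}}\frac{F(x)}{\prod_j\lambda(x_j)}\longrightarrow\int F .
$$
Apply this to $|\Psi-\Phi_i|^2$. Apply it also to $|\Psi|^2$ and $|\det f_k(x_j)|^2$, multiplied by the members of a countable convergence-determining family of bounded continuous functions. All these integrands vanish on tuples with repetitions.

It follows that the discrete processes converge in law to $S$ and $\Xi_{\mathcal H}$, and that $D^2\to\mathbb E\sum d_i^2$. Lower semicontinuity of the defect proves the theorem in finite dimension.

In general, let $\mathcal H^{(n)}$ be spanned by the first $n$ vectors of an orthonormal basis of $\mathcal H$. The kernels converge locally uniformly by Dini's theorem, so $\Xi_{\mathcal H^{(n)}}\to\Xi_{\mathcal H}$ in law [26]. The space $\mathcal H_y$ is closed and has finite codimension, so its intersection with the dense subspace $\bigcup_n\mathcal H^{(n)}$ is dense in it. Hence the distances $d_i$ computed for $\mathcal H^{(n)}$ decrease to those for $\mathcal H$. Dominated convergence and lower semicontinuity finish the proof.

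## Appendix B

We prove (12) by the standard Gaussian resolvent method [21]. The function $m_*(z)=-N\sigma G(\sigma z,\tau)$ is the unique solution in the upper half-plane of
$$
m_*=\mathrm{Tr}(A-z-m_*)^{-1}.
$$
Assumption (11) says that $\mathrm{Im}\,m_*(z)\le\kappa_0$ for $z=x+i\eta$ with $x\in I''$. Fix such a $z$ and put
$$
\mathcal G=(A+W_N-z)^{-1},\qquad\mu=\mathbb E\,m(z),\qquad B=(A-z-\mu)^{-1}.
$$

Gaussian integration by parts gives $\mathbb E[W_N\mathcal G]=-\mathbb E[m\mathcal G]$. Hence
$$
\mu=\mathrm{Tr}B+e,\qquad e=\mathbb E[(m-\mu)\,\mathrm{Tr}B\mathcal G].
$$
For a deterministic matrix $K$, the Poincaré inequality and the identity $\|\mathcal G\|_{\rm HS}^2=\mathrm{Im}\,m/\eta$ yield
$$
\mathrm{Var}\,\mathrm{Tr}K\mathcal G\le\mathbb E\|\mathcal GK\mathcal G\|_{\rm HS}^2\le\|K\|^2\eta^{-3}\,\mathrm{Im}\,\mu .
$$
Using this for $K=1$ and $K=B$, together with $\|B\|\le1/\mathrm{Im}\,\mu$, we get $|e|\le\eta^{-3}$.

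The number $\mathrm{Tr}B$ solves the equation for $m_*$ at the point $z+e$, so $\mathrm{Tr}B=m_*(z+e)$. Harnack's inequality in the disc of radius $\eta$ about $z$ gives
$$
\mathrm{Im}\,\mu\le\kappa_0(1+3\eta^{-4})+\eta^{-3}\le\kappa_0(1+\epsilon/4),
$$
where we used $\eta\le\kappa_0$ and $\epsilon\eta^2\ge16$.

The gradient of $\mathrm{Im}\,m$ with respect to $W_N$ has norm at most $\|\mathcal G^2\|_{\rm HS}\le\eta^{-3/2}\sqrt{\mathrm{Im}\,m}$. Thus $\sqrt{\mathrm{Im}\,m}$ is $\frac12\eta^{-3/2}$-Lipschitz. Since $\sqrt{1+\epsilon/2}-\sqrt{1+\epsilon/4}\ge\epsilon/10$, Gaussian concentration gives
$$
\mathbb P\big(\mathrm{Im}\,m(z)>\kappa_0(1+\epsilon/2)\big)\le e^{-\epsilon\eta^4/50}\le e^{-\eta^2/4}.
$$

Take a union bound over a grid in $I''$ of spacing $\epsilon\eta/4\ge4/\eta$. It has at most $2+\eta(|I|+4\eta^3)$ points. Between grid points, $\mathrm{Im}\,m$ grows by at most the factor $e^{\epsilon/4}$, and $(1+\epsilon/2)e^{\epsilon/4}\le1+\epsilon$. This proves (12), with failure probability at most $C(1+|I|)e^{-c\eta^2}$.
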